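# Worst-Case Lower Bounds for Minimizing the Range-Based ICA Contrast, With and Without Discriminacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The range-based contrast for independent component analysis (ICA) has no mixing local minima when the sources are independent and bounded and the sample is infinite. Direct search methods have therefore been designed to converge to its Clarke stationary points. This paper asks whether such a guarantee can be supplied with a rate.

We consider the averaged quasi-range contrast, with its recommended order, on a sample given explicitly in binary. Finding a local minimizer is shown to be PLS-complete. So is finding a Clarke stationary point whose contrast does not exceed that of the identity matrix. For every fixed small $\eta>0$, hardness persists when the signals are exactly uncorrelated, the range estimate is within a factor $1+\eta$ of the exact range for independent sources, and each output may be wrong by a fraction of its range proportional to $\eta$.

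The reduction creates no extra local minimizers. We use it to construct samples whose contrast has a single local minimizer, up to order and scale, but on which every descent method that starts at the identity and takes steps below a fixed relative size needs exponentially many steps in a power of the sample size. This last bound is unconditional.

**Keywords:** Clarke stationary point, discriminacy, lower bound, polynomial local search, range-based contrast

## 1 Introduction

Bounded sources can be separated by minimizing the sum of the log-ranges of the outputs minus the log-determinant of the unmixing matrix (Pham, 2000). For independent sources, every local minimizer of this contrast separates them. This is the *discriminacy* property (Pham and Vrins, 2006); see İnan et al. (2017) for related criteria. On a finite sample, the range is replaced by an average of quasi-ranges (Vrins et al., 2007), and the contrast is nonsmooth.

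Selvan et al. (2013) minimize this sample contrast by OBMADS, a mesh adaptive direct search on matrices with unit-norm columns. It is a descent method, and their Theorem 10 states that the limits of its refining subsequences are Clarke stationary. Their case for the method combines this local guarantee with discriminacy. No rate is given. One may hope that a better analysis, or a better algorithm, would provide one, at least for nearly independent sources or for a discriminant contrast.

In this paper, we determine how far that hope can go in the worst case. The results concern the contrast (2) below, with the order (1) used by Selvan et al.

1. Finding a Clarke stationary point no worse than the identity matrix is complete for the class PLS of polynomial local search problems. The same holds for finding any local minimizer. Both tasks remain hard at a small constant accuracy, on uncorrelated samples whose range estimate is nearly that of independent sources (Theorem 14 and Corollary 18). Thus no algorithm with polynomial-time iterations approaches these points at a polynomial rate, unless all of PLS is solvable in randomized polynomial time.
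2. When the contrast is promised to have a single local minimizer, approximating it is still as hard as any local search problem with a unique solution (Corollary 15).
3. For each large $k$, there is such a sample of size polynomial in $k$ on which descent from the identity, with steps of bounded relative size, takes at least $2^k-2$ steps (Theorem 16).

The closest positive results come from a different literature. The stationary points are the Auerbach bases, or barycentric spanners, of a norm (Lemma 1). Column exchanges satisfy the defining inequalities up to a factor $1+\epsilon$ in time polynomial in $1/\epsilon$ (Knuth, 1985; Awerbuch and Kleinberg, 2008). Our results show that such a small residual cannot be turned efficiently into a small distance from the points above.

On the negative side, finding a first-order point of a quadratic program on a box is complete for CLS, a subclass of PLS (Fearnley et al., 2024); see Anagnostides et al. (2026) for bilinear objectives. PLS-completeness is known for unconstrained stationary points (Hollender and Zampetakis, 2023) and for constrained second-order points (Kontogiannis et al., 2026) of smooth functions given by arbitrary programs. For general polynomials, hardness survives the absence of spurious critical points (Ahmadi and Hall, 2026).

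In these works the reduction designs the objective. Here it can only choose the observations, and it has to control the local minimizers among all invertible matrices. We know of no earlier lower bound of this kind for the range-based contrast. The upper bound also needs an argument, since finding a true local minimizer of a quadratic program is NP-hard (Ahmadi and Zhang, 2022).

Several ingredients are borrowed. Paths between codewords follow Rubinstein (2016). Simulating gates by penalty terms follows Babichenko and Rubinstein (2021) and Fearnley et al. (2024). The polyhedral parabola comes from Yarotsky (2017) and Beach et al. (2022). The two-column perturbation in Lemma 10 is in the spirit of Pham and Vrins (2006).

Section 2 fixes the notation. Section 3 turns local search into a bilinear program, Section 4 turns that program into a sample, and Section 5 analyzes the resulting contrast. The lower bounds are drawn in Section 6 and matched in Section 7. Section 8 concludes.

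## 2 Notation and Definitions

Let $M\in\mathbb Q^{n\times T}$ have columns that do not lie in a common affine hyperplane. For $x\in\mathbb R^n$, let $R(x)$ be the mean of the $h$ largest entries of $x^\top M$ minus the mean of the $h$ smallest, where

$$h=h(T):=\max\Big(1,\Big\lfloor \operatorname{Re}\big(\tfrac{T-18}{6.5}\big)^{0.65}-4.5\Big\rceil\Big) \tag{1}$$

and $\lfloor\cdot\rceil$ rounds to the nearest integer. Then $R$ is a polyhedral norm. Let $N$ be a positive multiple of $R$, let $P$ be its unit ball, and put

$$f(X):=\sum_{j=1}^n\log N(x^{(j)})-\log|\det X|, \tag{2}$$

where $x^{(j)}$ is the $j$th column of $X$. Up to an additive constant, this is the contrast (22) of Selvan et al. (2013). For independent sources of equal range, the exact range is proportional to $\|x\|_1$.

Two matrices are *equivalent* if they differ by the order and by nonzero scalings of their columns. Equivalent matrices have the same contrast, so we may normalize columns in any convenient way. We write $u^{(j)}$ for the columns of $U:=X^{-\top}$.

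**Definition 1 (closeness).** A matrix $\hat X$ is *$\varepsilon$-close* to $X$ if, after $X$ is replaced by an equivalent matrix, $N(\hat x^{(j)}-x^{(j)})\le\varepsilon N(x^{(j)})$ for all $j$.

In words, the error in each output signal has at most $\varepsilon$ times the estimated range of that signal.

**Lemma 1.** *An invertible $X$ is Clarke stationary for $f$ if and only if $N(x^{(j)})u^{(j)}\in\partial N(x^{(j)})$ for all $j$. If all $N(x^{(j)})=1$, then $X$ is a local minimizer of $f$ if and only if it is a local maximizer of $|\det|$ on $P^n$.*

*Proof.* Since $N$ is convex, $f$ is Clarke regular. Its generalized derivative in a direction $V$ is therefore
$$\sum_j\Big(\frac{N'(x^{(j)};v^{(j)})}{N(x^{(j)})}-\langle u^{(j)},v^{(j)}\rangle\Big),$$
which gives the first claim. The second follows from $e^{-f(X)}=|\det X|/\prod_jN(x^{(j)})$. ∎

**Definition 2 (local search).** An instance of LocalOpt consists of Boolean circuits for a map $S:\{0,1\}^k\to\{0,1\}^k$ and a cost $c:\{0,1\}^k\to\{0,\dots,c_{\max}\}$. A *solution* is a string $a$ with $c(S(a))\ge c(a)$.

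This problem is complete for PLS (Johnson et al., 1988). We call a search problem *PLS-complete* if it and LocalOpt reduce to each other in polynomial time. We redefine $S(a):=a$ at every solution.

A *computable constant* is a positive rational that the reduction can compute in polynomial time. It may be exponentially large or small. The symbols $O(2^{-s})$, $O(\delta)$ and $O(\delta^2)$ hide computable constants that do not depend on the parameter shown.

We use *Hoffman's bound* (Hoffman, 1952; Schrijver, 1986, Ch. 10): for a rational matrix $A$, the $\ell_1$ distance from a point to a nonempty polyhedron $\{Ax\le b\}$ is at most its largest constraint violation times a computable constant that depends only on $A$.

## 3 Local Search as a Bilinear Program

Fix an instance of LocalOpt.

### 3.1 Paths Between Codewords

There is an absolute rational constant $\kappa\in(0,1)$ with the following property. For each $k$ there is a linear code $E:\{0,1\}^k\to\{0,1\}^{m/3}$, with $m=O(k)$ and polynomial-time encoding, such that $a$ can be recovered in polynomial time from any word within Hamming distance $\kappa m$ of $E(a)$ (e.g., Spielman, 1996). Put $W(a):=(E(a),E(a),E(a))\in\{0,1\}^m$.

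**Lemma 2.** *One can construct in polynomial time a cost $g:\{0,1\}^m\to\{0,\dots,C\}$ and a rule that gives each vertex at most one move, which is a bit flip that lowers $g$, such that:*

*(i) the vertices without a move, called sinks, are the $W(a)$ with $a$ a solution;*

*(ii) every $v$ with $g(v)\le g(0)$ has a label $a$ such that two of its three blocks lie in $\{E(a),E(S(a))\}$, and the label of $W(a)$ is $a$.*

*Proof.* Each vertex receives a target, and its move flips the leftmost bit in which it differs from that target. The *route* of $a$ leads in this way from $W(a)$ to $W(S(a))$. There are three types of vertices.

1. If the first two blocks of $v$ equal $E(a)$ and the third does not, the label is $a$, the target is $W(a)$, and $g(v)=(m+1)(2c(a)+1)+\|v-W(a)\|_1$.
2. Otherwise, if the third block is $E(a)$ and $v$ is on the route of $a$, the label is $a$, the target is $W(S(a))$, and $g(v)=2(m+1)c(a)+\|v-W(S(a))\|_1$.
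3. Otherwise, the target is $0$ and $g(v)=2(m+1)(c_{\max}+1)+\|v\|_1$.

A move from type 1 keeps the type and label or reaches $W(a)$. A move from type 2 keeps the type and label or reaches type 1 with label $S(a)\ne a$. Type 3 costs more than the other types. Hence every move lowers $g$. Since each $W(a)$, including $0=W(0)$, has type 2, both claims follow. ∎

### 3.2 A Polynomial on the Cube

A circuit of NOT and AND gates becomes a polynomial when its gates are read as $1-x$ and $xy$. Let $\tilde g$ be obtained in this way from the binary digits of $g$.

Call an edge of the cube *open* if it is the move of one of its endpoints, and *closed* otherwise. Let $b_i(w)$ be the polynomial, independent of $w_i$, obtained from a circuit that tests whether the edge through $w$ in direction $i$ is closed. Put $C':=C+m+2$ and

$$p_0(w):=\tilde g(w)+\sum_i\Big[(1-w_i)\tilde g(w^{i\leftarrow0})+w_i\tilde g(w^{i\leftarrow1})-\tilde g(w)+8C'w_i(1-w_i)b_i(w)\Big],$$

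where $w^{i\leftarrow0}$ and $w^{i\leftarrow1}$ denote $w$ with its $i$th entry reset. On an open edge, $p_0$ interpolates $g$ linearly. On a closed edge, $8C'w_i(1-w_i)$ is added.

All gate values lie in $[0,1]$ on the cube. By the product rule, a computable constant $H\ge C'$ therefore bounds $|p_0|$ and its first and second partial derivatives there. Define

$$p(w):=p_0(w)+K\sum_{i<j}w_i(1-w_i)w_j(1-w_j),\qquad K:=128m^2H^3.$$

A point of $[0,1]^m$ is *nearly critical* for a function if the derivative is at least $-1/4$ in every feasible direction $\pm e_i$.

**Lemma 3.** *Let $w\in[0,1]^m$.*

*(i) If $p(w)\le g(0)+1/4$, then $\|w-v\|_1\le2$ for some vertex $v$ with $g(v)\le g(0)$.*

*(ii) If $p(w)\le C'$ and $w$ is nearly critical for $p$, then $w$ is a sink.*

*Proof.* Let $v$ be a nearest vertex. Use the coordinates $\alpha_i=|w_i-v_i|\le1/2$, ordered so that $\alpha_1\ge\alpha_2\ge\cdots$. In both cases $K\alpha_2^2/4\le p(w)-p_0(w)\le2H$, so $\alpha_2\le1/(4mH)$.

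(i) Setting $\alpha_2,\dots,\alpha_m$ to zero changes $p_0$ by at most $1/4$. This gives a point of an edge where $p_0\le g(0)+1/2$. One endpoint of that edge has cost at most $g(0)$, and it is within distance 2 of $w$.

(ii) Suppose that $\alpha_1\ge1/(2mH)$. For $j\ge2$ we then have $\partial_jp\ge-H+K\alpha_1/4\ge1$, which forces $\alpha_j=0$. So $w$ is interior to an edge. If the edge is open, then $|\partial_1p|\ge1$. If it is closed, then $\alpha_1(1-\alpha_1)\le1/8$, and $|\partial_1p|\ge8C'/\sqrt2-C\ge1$. Both contradict near criticality.

Hence $\alpha_1<1/(2mH)$, and each $\partial_jp_0(w)$ is within $1/2$ of $\partial_jp_0(v)$. The latter is at most $-1$ in the direction of the move of $v$, and at least $1$ in all other directions. The penalty has nonnegative derivatives, so $\alpha_j=0$ in those other directions. If $v$ had a move, the derivative of $p$ along it would now be at most $-1/2$. Thus $v$ is a sink and $w=v$. ∎

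The identity $xy=2(\frac{x+y}2)^2-\frac{x^2}2-\frac{y^2}2$ lets us evaluate $p$ by a program of polynomial length,

$$z_r=t_r^2\quad(r=1,\dots,G),\qquad p(w)=\Pi(w,z). \tag{3}$$

Here $\Pi$ is affine, and $t_r$ is affine in $(w,z_1,\dots,z_{r-1})$. The values $t_r$ lie in $[0,1]$ on the cube and in $\{0,\frac12,1\}$ at its vertices.

### 3.3 Removing the Squares

For an integer $s\ge1$, let $q$ be the piecewise linear interpolant of $t^2$ at the multiples of $2^{-s}$ in $[0,1]$, with its first and last pieces continued to all of $\mathbb R$. It is convex and 2-Lipschitz. Its one-sided slopes at $t$ are within $2^{-s}$ of $2\bar t$, where $\bar t$ is the point of $[0,1]$ nearest to $t$.

**Lemma 4** (Yarotsky, 2017; Beach et al., 2022). *We have $z\ge q(t)$ if and only if there are $a_1,\dots,a_s$ with*

$$a_0=t,\qquad a_i\le\min(2a_{i-1},\,2-2a_{i-1}),\qquad z=t-\sum_{i=1}^s4^{-i}a_i. \tag{4}$$

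*They are unique if $z=q(t)$.*

*Proof.* Let $V_s(t)$ be the largest feasible value of the sum. Then $V_0=0$, and $V_s(t)$ is the maximum of $(a+V_{s-1}(a))/4$ over $a\le\min(2t,2-2t)$. Inductively, $V_s$ is $(1-2^{-s})$-Lipschitz, and this maximum is attained only at $a=\min(2t,2-2t)$. For that $a$ we have $t-t^2=(2a-a^2)/4$, so a second induction gives $q=t-V_s$. Larger values of $z$ are obtained by lowering $a_s$. ∎

**Definition 3 (star program).** A *star program* consists of rational polytopes $Q_1,\dots,Q_d$ given by inequalities, a base point $\xi^\circ\in\prod_jQ_j$, and a function

$$\Phi(\xi)=\sum_{j=1}^d\phi_j(\xi_j)+\sum_{j=2}^dA_j(\xi_1)D_j(\xi_j)$$

with $\phi_j,A_j,D_j$ affine. A point $\xi\in\prod_jQ_j$ is

- a *$\gamma$-equilibrium* if replacing one block $\xi_j$ by $\xi_j'\in Q_j$ never lowers $\Phi$ by more than $\gamma\|\xi_j'-\xi_j\|_1$;
- *$\gamma$-low* if $\Phi(\xi)\le\Phi(\xi^\circ)+\gamma$;
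- *$\gamma$-flat* if $\Phi$ varies by at most $\gamma$ on the product of the smallest faces containing the $\xi_j$.

Our star program has the following blocks. Each inequality involving $q$ is written with auxiliary variables as in (4). These are bounded, because $a_i\le1$ for $i\ge1$.

- The first block holds $w\in[0,1]^m$ and $z$, with $q(t_r)\le z_r\le Z_r$. The constant $Z_r$ exceeds $2|t_r|$ whenever $w\in[0,1]^m$ and $|z_i|\le Z_i$ for $i<r$.
- For each $r$, one block holds $y_r\in[0,1]$ and $y_r'$, with $q(y_r)\le y_r'\le2$.
- The last block holds $\lambda\in[0,1]$.

The objective is

$$\Phi=K_1\sum_r(z_r-2y_rt_r+y_r')+\lambda\,\Pi(w,z)+(1-\lambda)\Big(\theta+\sum_iw_i\Big), \tag{5}$$

where $\theta\in[C+\frac12,C+1]$. The last term sends points with a large value of $p$ back to $w=0$.

For a vertex $v$, let $\xi(v)$ be the unique feasible point with $w=v$, $z_r=y_r'=t_r^2$, $y_r=t_r$ and $\lambda=1$. Then $\Phi(\xi(v))=g(v)$. We take $\xi^\circ:=\xi(0)$.

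**Proposition 5.** *One can choose $K_1$, $s$, $\theta$ and $\gamma\in(0,1)$, with the whole program constructed in polynomial time, so that:*

*(i) every $\gamma$-low point satisfies $p(w)\le g(0)+1/4$;*

*(ii) every $\gamma$-equilibrium that is $\gamma$-low or $\gamma$-flat equals $\xi(v)$ for a sink $v$.*

*Proof.* Put $\sigma_r:=z_r-q(t_r)\ge0$. The pair $(w,\sigma)$ determines $t$, $z$ and $\Pi$ recursively. These are $H_1$-Lipschitz functions of $(w,\sigma)$ for the $\ell_1$ norm, with $H_1$ a computable constant independent of $s$. At $\sigma=0$, their values and their one-sided derivatives in $w$ differ from those of the exact program (3) by $O(2^{-s})$.

The parameters are chosen in the following order.

- Set $K_1:=H_1+1$, and take $s$ so large that the terms $O(2^{-s})$ below are at most $1/8$.
- Compute an integer $J$ that bounds the denominators of the values of $\Pi-\sum_iw_i$ at the vertices of $Q_1$. Set $\theta:=C+1-1/(2J)$, which differs from each of those values by at least $1/(2J)$.
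- Take $\gamma<\min(1/8,1/(2J))$ so small that, at a $\gamma$-equilibrium, no feasible move of length $\alpha$ in $(w,\sigma)$, or in $(y_r,\,y_r'-q(y_r))$, lowers $\Phi$ by more than $2^{-s-1}\alpha$. This is possible because Hoffman's bound controls the accompanying move of the auxiliary variables.

(i) The function $\max_{y\in[0,1]}(2yt-y^2)$ vanishes at $0$ and has derivative $2\bar t$. It is therefore within $2^{-s}|t|$ of $q(t)$. Since $y_r'\ge y_r^2$, the $r$th summand in (5) is at least $\sigma_r-O(2^{-s})$. Also $\Pi\ge p(w)-H_1\sum_r\sigma_r-O(2^{-s})$. Hence
$$\lambda p(w)+(1-\lambda)\theta\le\Phi+O(2^{-s})\le g(0)+\tfrac14.$$
As $\theta>g(0)+1/4$, the claim follows.

(ii) Lowering $y_r'$ shows that $y_r'=q(y_r)$. Moving $y_r$ along the graph of $q$ then shows that $|y_r-\bar t_r|\le2^{-s}$. If $t_r$ is an interpolation node, it shows that $y_r=t_r$, because every slope of $q$ then differs from $2t_r$ by at least $2^{-s}$.

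Consequently, when $t_r$ moves slightly with $\sigma_r$ fixed, the $r$th summand in (5) changes at a rate of at most $3\cdot2^{-s}$.

Suppose that $\sigma\ne0$, and lower its last positive entry by a small $\alpha$. This is feasible by the choice of the $Z_r$. It changes $\Phi$ by at most $(-K_1+H_1+O(2^{-s}))\alpha\le-\alpha/2$, a contradiction. Thus $\sigma=0$. Moving one coordinate of $w$ while keeping $\sigma=0$ now shows that $w$ is nearly critical for $\lambda p+(1-\lambda)\sum_iw_i$.

The slope of $\Phi$ in $\lambda$ is
$$\Delta=\Pi-\theta-\sum_iw_i=p(w)-\theta-\sum_iw_i+O(2^{-s}).$$
If $\xi$ is $\gamma$-low, then (i) gives $\Delta<-\gamma$, so $\lambda=1$.

Suppose instead that $\xi$ is $\gamma$-flat. If $0<\lambda<1$, take a vertex of the smallest face containing $\xi_1$. There $\Phi$ varies by at least $1/(2J)>\gamma$ as $\lambda$ runs through $[0,1]$, which is impossible. If $\lambda=0$, near criticality gives $w=0$, and then $\Delta<-\gamma$, which is also impossible. So again $\lambda=1$.

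In both cases $\Delta\le\gamma$, and hence $p(w)\le C'$. By Lemma 3, $w$ is a sink. All $t_r$ are then interpolation nodes, so $\xi=\xi(w)$. ∎

## 4 Construction of the Sample

Fix a rational $\eta\in(0,1/100]$. Each block of the star program will be stored in one column of $X$, and the determinant will supply the bilinear terms.

### 4.1 Placing the Blocks in a Matrix

The indices $1,\dots,d$ are called *active*. All other indices are *passive*, and they are of two kinds. There is one *storage* index for each coordinate of each block. If $n_0$ is the number of indices so far, there are also $n_0$ *display* indices for each coordinate of $w$. Thus $n=(m+1)n_0\le2mn_0$.

For active $j$, define a vector $\zeta^{(j)}\in\mathbb R^n$, affine in $\xi_j$, whose entries are zero except as follows.

- The storage rows of block $j$ hold $\varsigma(\xi_j-\xi_j^\circ)$.
- For $j\ge2$, row 1 holds $\varsigma(D_j(\xi_j)-D_j(\xi_j^\circ))$.
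- For $j=1$, each active row $i\ge2$ holds $\varsigma(A_i(\xi_1)-A_i(\xi_1^\circ))$, and each display row holds its coordinate of $w$.

Here $\varsigma\le1$ is a computable constant that keeps all entries in $[-1,1]$. Expanding the products in $\Phi$ gives vectors $l_j$ such that

$$\varsigma^2\big(\Phi(\xi)-\Phi(\xi^\circ)\big)=\sum_{j=1}^d\langle l_j,\zeta^{(j)}\rangle+\sum_{j=2}^d\zeta^{(1)}_j\zeta^{(j)}_1. \tag{6}$$

The image $\hat Q_j$ of $Q_j$ has an explicit system of inequalities. Let $\operatorname{viol}_j(\zeta)\ge0$ be the largest violation of that system, and let $H_2$ be a common Hoffman constant. Put

$$K_3:=\frac2{\beta_1}\Big(d+1+\sum_j\|l_j\|_1\Big),\qquad K_2:=H_2\Big(5+2K_3+\max_j\|l_j\|_\infty\Big),$$

where the scales are

$$\beta_1:=\frac{\eta}{50n},\qquad\rho:=\frac\eta{n^2},\qquad\omega:=\frac{\beta_1\rho}4,\qquad\beta_j:=\omega^{n+j}\quad(2\le j\le n).$$

Write $\eta_j:=42n\beta_j$, so that $\sum_j\eta_j\le\eta$. The last parameter is a computable constant $\delta\le\beta_n/2$, small enough for all the estimates below.

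For $i\ne j$, define the *width* $\delta_{ij}$ to be $0$ if $j$ is passive, $\beta_1/2$ if $j=1$ and $i$ is a display index, and $\delta$ otherwise. Always $\delta_{ij}\le\beta_j/2$.

Let $X(\xi)$ have unit diagonal, passive columns $e_j$, and off-diagonal entries $\delta_{ij}\zeta_i^{(j)}$ in the active columns. Then $X(\xi^\circ)=I$.

### 4.2 The Norm and Its Observations

On the hyperplane $x_j=1$, define
$$\tau_j(x):=\max_{i\ne j}\beta_i(|x_i|-\delta_{ij}).$$
Let $\psi_j:=0$ for passive $j$. For active $j$, put $L:=21n-1$ and

$$\psi_j(x):=\delta^2\,\frac{1+L\beta_j}{L}\Big(\langle l_j,\zeta\rangle+\|l_j\|_1+K_2\operatorname{viol}_j(\zeta)\Big),$$

where $\zeta_i=x_i/\delta_{ij}$ for $i\ne j$ and $\zeta_j=0$.

The function $\beta_j+\max(0,\tau_j/2,\psi_j)$ is a maximum of polynomially many affine functions. Let $\mathcal B_j$ be the list of linear forms that restrict to them. These forms have three shapes:

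$$\beta_jx_j,\qquad\big(\beta_j-\tfrac12\beta_i\delta_{ij}\big)x_j\pm\tfrac12\beta_ix_i,\qquad\beta_jx_j+(\text{a form with coefficients }O(\delta)). \tag{7}$$

With $\mathcal B$ the concatenation of these lists, define

$$B(x):=\max_{b\in\mathcal B}|\langle b,x\rangle|,\qquad N(x):=\sum_{i=1}^n\max\big(|x_i|,B(x)\big)+20nB(x). \tag{8}$$

By (7),

$$\max_i\beta_i|x_i|\le B(x)\le2\max_i\beta_i|x_i|,\qquad\text{and hence}\qquad\|x\|_1\le N(x)\le(1+\eta)\|x\|_1. \tag{9}$$

**Lemma 6.** *One can construct in polynomial time a sample $M$ whose rows have zero mean and are uncorrelated, and for which $R$ is proportional to $N$.*

*Proof.* Let $h=21n\nu$ be the least multiple of $21n$ that is at least $4(|\mathcal B|+n^2)^2$. The function (1) takes every positive integer value, and the least $T$ with $h(T)=h$ satisfies $h^{3/2}\le T=O(h^2)$. Use the following observations:

- $\nu$ copies of each vector $\pm e_i$;
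- $h$ copies of each vector $\pm b$ with $b\in\mathcal B$;
- one pair $\pm(\frac12\beta_ie_i+c_{ij}e_j)$ for each $i<j$;
- zero vectors, up to the total $T$.

The first three kinds number at most $2h(|\mathcal B|+n^2)\le T$, so this is possible.

The means vanish by symmetry. The forms of the second shape in (7) cancel in pairs in the off-diagonal entries of $MM^\top$. Those of the third shape contribute $O(\delta)$, which we cancel by choosing $c_{ij}=O(\delta)$. By (9), the added pairs have projections of absolute value at most $B(x)$.

Thus $x^\top M$ has at least $h$ entries equal to $B(x)$. Its only larger entries are $\nu$ copies of each $|x_i|>B(x)$. The sum of the $h$ largest entries is therefore
$$hB(x)+\nu\sum_i\max(0,|x_i|-B(x))=\nu N(x).$$
By symmetry, $R=2\nu N/h$. ∎

Coordinate $i$ of $x$ is called *small* if $|x_i|\le B(x)$, and *large* otherwise.

**Lemma 7.** *Let $x\ne0$.*

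*(i) Every $u\in\partial N(x)$ satisfies $|u_i|\le1+\eta_i$. If coordinate $i$ is large, then $\operatorname{sign}(x_i)u_i\ge1-\eta$.*

*(ii) If $x_j\ge\rho\|x\|_1$ and all coordinates $i<j$ are small, then $B(x)\le2\beta_jx_j$, and near $x$ the function $B$ is the maximum of the forms in $\mathcal B_j$.*

*Proof.* (i) By the sum and maximum rules, $u=\sum_i\alpha_ie_i+b$, where $|\alpha_i|\le1$ and $b\in21n\operatorname{conv}(\pm\mathcal B)$. Moreover $\alpha_i=\operatorname{sign}(x_i)$ for large $i$. By (7), $|b_i|\le42n\beta_i$.

(ii) For $i>j$, we have $\beta_i|x_i|\le\omega\beta_j\|x\|_1\le\beta_jx_j/8$. For $i<j$, we have $\beta_i|x_i|\le\beta_1B(x)\le\frac18\max_r\beta_r|x_r|$. Hence that maximum equals $\beta_jx_j$, and (9) bounds $B(x)$. The forms in $\mathcal B_j$ are positive at $x$. All others have absolute value at most $\frac58\beta_jx_j+O(\delta)\|x\|_1<\beta_jx_j$. ∎

In particular, if $x_j=1$, $\|x\|_1\le2$ and all other coordinates are small, then

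$$N(x)=1+L\beta_j+L\max\big(0,\tfrac12\tau_j(x),\psi_j(x)\big). \tag{10}$$

This applies whenever $x_j=1$ and $|x_i|\le\delta_{ij}$ for all $i\ne j$.

## 5 Landscape Analysis of the Contrast

**Definition 4 (near-identity matrix).** A matrix is *near-identity* if it equals $I+Y$, where $Y$ has zero diagonal and columns of $\ell_1$ norm less than $3\eta$.

We first show that all matrices of interest have this form, and then that the stationary ones are among the $X(\xi)$.

**Lemma 8.** *If $f(X)\le f(I)$, then $X$ is equivalent to a near-identity matrix.*

*Proof.* Normalize so that $N(x^{(j)})=1$, whence $\|x^{(j)}\|_1\le1$. Since $N(e_j)\le1+\eta_j$, we have $f(I)\le\eta$ and $|\det X|\ge e^{-\eta}$. Hadamard's inequality gives
$$\|x^{(j)}\|_\infty\ge\|x^{(j)}\|_2^2\ge e^{-2\eta}\ge1-2\eta.$$
If two columns had their largest entries in the same row, they would differ, up to sign, by at most $6\eta$ in $\ell_1$ norm. That would give $|\det X|\le6\eta$. So the largest entries lie in distinct rows, and $2\eta/(1-2\eta)<3\eta$. ∎

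### 5.1 Absence of Distant Local Minimizers

Passing from $\|\cdot\|_1$ to $N$ creates new vertices of the unit ball, and these could turn mixing saddle points into local minimizers. The separation of the scales $\beta_j$ prevents this.

**Lemma 9.** *Let $v$ be a vertex of $P$ with $v_j\ge\rho$ whose coordinates $i<j$ are small. Then $\sum_{i\ne j}|v_i|\le\eta$ and $v_j\ge1-2\eta$.*

*Proof.* Lemma 7 and (9) give $\beta_j\rho\le B(v)\le2\beta_j$. Since $n\max(2\beta_1,\rho)\le\eta$ and $\|v\|_1\ge1-\eta$, it suffices to show that $|v_r|\le\max(B(v),\rho)$ for all $r\ne j$. Suppose that this fails for some $r$. Then $r>j$.

For $i\ne j$, put $\chi_i(x):=\beta_i(|x_i|-\delta_{ij}x_j)$. As $\delta_{ij}v_j\le B(v)/2$, we have $\chi_r(v)\in[\beta_r\rho/2,\beta_r]$. This dominates the $O(\delta)$ terms in (7), so near $v$,
$$B(x)=\beta_jx_j+\tfrac12\max_{i\ne j}\chi_i(x).$$

Call $i$ a *boundary* index if $|v_i|=B(v)$. Such an index differs from $j$ and $r$, and it satisfies $\chi_i(v)\in[\beta_i\beta_j\rho/2,\,2\beta_i\beta_j]$. The equality $\chi_i(v)=\chi_r(v)$ would require
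$$\rho/4\le\beta_i\beta_j/\beta_r\le2/\rho.$$
If $i,j\ge2$, this ratio is at most $\omega<\rho/4$. Otherwise it is $\beta_1$ times a nonzero integer power of $\omega$, so it is at most $\omega$ or at least $\beta_1/\omega=4/\rho$. Hence the set $\mathcal E:=\{i\ne j:\chi_i(v)=\chi_r(v)\}$ contains no boundary index.

For small $|t|$, define $x(t)$ as follows. Increase $|v_i|$ by $t/\beta_i$ for each $i\in\mathcal E$. If $\chi_r(v)$ is the largest of the $\chi_i(v)$, also increase $|v_i|$ by $t/2$ for each boundary index. Leave the other coordinates unchanged.

Then $B(x(t))$ is affine in $t$, and the boundary indices remain boundary indices. Every term of (8) is thus affine in $t$. Since $x_j(t)$ is constant and $x_r(t)$ is not, the points $x(t)/N(x(t))$ form a segment of $P$ with $v$ in its interior. This is impossible at a vertex. ∎

**Lemma 10.** *Every local minimizer of $f$ is equivalent to a near-identity matrix.*

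*Proof.* Normalize so that $N(x^{(r)})=1$. Then $u^{(r)}\in\partial N(x^{(r)})$ by Lemma 1. We show, by induction on $j$, that the columns can be ordered and signed so that

$$X_{jj}\ge1-2\eta,\qquad|X_{jr}|<\rho\quad\text{for all }r>j. \tag{11}$$

Assume (11) for all rows $i<j$. For $i<j\le r$, the relation $\langle u^{(r)},x^{(i)}\rangle=0$ and Lemma 7(i) give $|U_{ir}|\le3\eta$. So the coordinates $i<j$ are small at every nonzero point where $u^{(r)}$ is a subgradient.

Suppose that two columns $r,r'\ge j$ have entries of absolute value at least $\rho$ in row $j$. Make these entries positive. They are large by Lemma 7(ii), so $U_{jr},U_{jr'}\ge1-\eta$.

The smallest face of $P$ containing $x^{(r)}$ has a vertex $v$ with $v_j\ge\rho$. The vector $u^{(r)}$ is a subgradient on this whole face, so Lemma 9 applies to $v$. It gives
$$\langle u^{(r')},v\rangle\ge(1-\eta)(1-2\eta)-(1+\eta)\eta>0.$$
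Likewise, the smallest face containing $x^{(r')}$ has a vertex $v'$ with $\langle u^{(r)},v'\rangle>0$.

Replace the two columns by $x^{(r)}+t(v-x^{(r)})$ and $x^{(r')}-t(v'-x^{(r')})$. They stay in $P$ for small $t$, because each column is in the relative interior of its face. The determinant is multiplied by
$$1+t^2\langle u^{(r')},v\rangle\langle u^{(r)},v'\rangle>1,$$
contradicting Lemma 1. Hence at most one column $r\ge j$ has $|X_{jr}|\ge\rho$.

Finally, $XU^\top=I$ shows that each row $i$ of $X$ has $\ell_1$ norm at least $1-\eta_i$. The first $j-1$ columns have total $\ell_1$ mass at most $j-1$. At least $\sum_{i<j}(1-\eta_i-n\rho)$ of it lies in the first $j-1$ rows, which leaves at most $\sum_{i<j}(\eta_i+n\rho)$ for row $j$. The largest $|X_{jr}|$ with $r\ge j$ is therefore at least
$$1-\sum_{i\le j}(\eta_i+n\rho)\ge1-2\eta.$$
Moving that column to position $j$ proves (11). The lemma follows on dividing each column by its diagonal entry. ∎

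### 5.2 Stationary Points Near the Identity

The next lemma allows a small perturbation of the stationarity condition, which is needed for the unconditional bound.

**Lemma 11.** *Let $X$ be near-identity. Suppose that, for each $j$, some subgradient of $N$ at $x^{(j)}$ agrees outside coordinate $j$ with the $j$th column of a matrix $F$, and that this column is $N(x^{(j)})u^{(j)}+\pi^{(j)}$. Suppose that $\pi^{(j)}=0$ for $j\ge2$, and that $\pi^{(1)}$ is supported on the display rows with $\|\pi^{(1)}\|_\infty\le2K_3\delta^2$. Then $X=X(\xi)$ for some $\xi\in\prod_jQ_j$.*

*Proof.* For every $x'$ with $x_j'=1$, the subgradient inequality gives

$$N(x^{(j)})-N(x')\le\sum_{i\ne j}|F_{ij}|\,|X_{ij}-x_i'|. \tag{12}$$

*The off-diagonal entries are small.* Write $X=I+Y$. We have $N(x^{(j)})\le1.05$, and the Neumann series gives $|F_{ij}|\le4\eta$ for $i\ne j$. By Lemma 7, all off-diagonal entries are small, and $|Y_{ij}|\le2\beta_j$. The rows of $Y$ then have $\ell_1$ norm at most $\eta$. From $X^{-1}=I-X^{-1}Y$ we obtain, for $i\ne j$,
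$$|U_{ij}|\le\frac{2\beta_i}{1-\eta},\qquad\text{and hence}\qquad|F_{ij}|\le2.5\,\beta_i.$$

*The entries respect the widths.* Let $\tau:=\max(0,\tau_j(x^{(j)}))$. Obtain $x'$ by clipping each $X_{ij}$, $i\ne j$, to $[-\delta_{ij},\delta_{ij}]$. Coordinate $i$ moves by at most $\tau/\beta_i$. By (10) and (12),
$$L\big(\tfrac12\tau-\max(0,\psi_j(x'))\big)\le2.5\,n\tau\le\tfrac18L\tau,$$
so $\tau\le3\max(0,\psi_j(x'))$. For passive $j$, this gives $x^{(j)}=e_j$. For active $j$, it gives $\tau=O(\delta^2)$, and hence $|X_{ij}|\le2\delta_{ij}$.

*The active columns are feasible.* Let $j$ be active. For passive $i$, we have $Xe_i=e_i$, so $U_{ij}=0$. For active $i\ne j$, inverting the active block gives $|U_{ij}|\le3\delta$. Therefore
$$\delta_{ij}|F_{ij}|\le(4+2K_3)\delta^2\qquad(i\ne j).$$
Let $\zeta$ be the scaled column that appears in $\psi_j(x^{(j)})$. Take $\zeta'\in\hat Q_j$ with $\|\zeta-\zeta'\|_1\le H_2\operatorname{viol}_j(\zeta)$, and let $x'$ be the corresponding column. Since $\tau_j(x')\le0\le\psi_j(x')$, (10) and (12) give
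$$K_2\operatorname{viol}_j(\zeta)\le\big(\|l_j\|_\infty+4+2K_3\big)H_2\operatorname{viol}_j(\zeta).$$
By the choice of $K_2$, the violation is zero. ∎

**Definition 5 (readout).** Given a matrix $X$, select a column that maximizes $|x_1|/\|x\|_1$ and scale it so that $x_1=1$. The $i$th entry of $\operatorname{read}(X)\in\mathbb R^m$ is $2/\beta_1$ times the mean of that column over the display rows of $w_i$.

In all our uses the selected column is unique, so equivalent matrices have the same readout. Note that $\operatorname{read}(X(\xi))=w$.

**Proposition 12.**

*(i) Every local minimizer of $f$, and every Clarke stationary point with $f\le f(I)$, is equivalent to $X(\xi(v))$ for a sink $v$.*

*(ii) If $f(X)\le f(I)$, then $\|\operatorname{read}(X)-v\|_1\le3$ for some vertex $v$ with $g(v)\le g(0)$.*

*Proof.* By (10), the active columns of $X(\xi)$ have norms
$$(1+L\beta_j)\Big(1+\delta^2\big(\langle l_j,\zeta^{(j)}\rangle+\|l_j\|_1\big)\Big).$$
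The active block has off-diagonal entries only in its first row and column, so
$$\det X(\xi)=1-\delta^2\sum_{j=2}^d\zeta_j^{(1)}\zeta_1^{(j)}.$$
Together with (6), this yields

$$f(X(\xi))-f(I)=\delta^2\varsigma^2\big(\Phi(\xi)-\Phi(\xi^\circ)+e(\xi)\big), \tag{13}$$

where $e$ is smooth, and $e$ and its gradient are $O(\delta^2)$ on $\prod_jQ_j$. We take $\delta$ so small that $|e|\le\gamma/2$ and $\|\nabla e\|_\infty\le\gamma$.

(i) By Lemmas 1, 8, 10 and 11, the point is equivalent to some $X(\xi)$. All directional derivatives of $f$ there are nonnegative, so $\xi$ is a $\gamma$-equilibrium by (13). If $f\le f(I)$, then $\xi$ is also $\gamma$-low.

Suppose that $X(\xi)$ is a local minimizer. The norm of the $j$th column is affine in $\xi_j$. Dividing the column by its norm therefore maps the smallest face containing $\xi_j$ onto a polytope, and maps $\xi_j$ to a relative interior point. A function that is affine in each block and has a local maximum at such a point is constant on the product. Indeed, its value there equals its average over independent sign changes of any small perturbations of the blocks. Applying this to the determinant shows that $f(X(\cdot))$ is constant on the product of the faces. By (13), $\xi$ is $\gamma$-flat.

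In both cases Proposition 5(ii) applies.

(ii) By Lemma 8, we may take $X$ near-identity. Let $\operatorname{dist}(X')$ be the $\ell_1$ distance between the display entries of the first columns of $X'$ and $X$. Minimize
$$f(X')+K_3\delta^2\operatorname{dist}(X')$$
over the closure of the set of near-identity matrices. The minimum is at most $f(X)\le f(I)$, so by Lemma 8 a minimizer $X'$ is itself near-identity. Its first-order condition is the hypothesis of Lemma 11. Hence $X'=X(\xi)$.

By (13), $\xi$ is $\gamma$-low. By (6) and (13),
$$K_3\operatorname{dist}(X')\le d+1+\sum_j\|l_j\|_1,$$
so $\operatorname{dist}(X')\le\beta_1/2$ and $\|\operatorname{read}(X)-w\|_1\le1$. Proposition 5(i) and Lemma 3(i) finish the proof. ∎

## 6 Lower Bounds for Minimizing the Range-Based Contrast

From now on,
$$\varepsilon:=\kappa\eta/1200.$$
This accuracy does not depend on the instance or on the dimension.

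**Lemma 13.** *If $\hat X$ is $\varepsilon$-close to a near-identity matrix $X$, then $\|\operatorname{read}(\hat X)-\operatorname{read}(X)\|_1\le\kappa m/2$.*

*Proof.* After reordering and rescaling the columns of $\hat X$, (9) gives $\|\hat x^{(j)}-x^{(j)}\|_1\le1.05\,\varepsilon$ for all $j$. The readout thus selects $\hat x^{(1)}$. Once divided by its first entry, this column is within $3\varepsilon$ of $x^{(1)}$ in $\ell_1$ norm. The readouts differ by at most
$$\frac{6\varepsilon}{n_0\beta_1}\le\frac{600m\varepsilon}{\eta}=\frac{\kappa m}2.\qquad∎$$

**Theorem 14.** *Fix a rational $\eta\in(0,1/100]$. From any instance of LocalOpt one can construct in polynomial time a sample $M$ with the following properties.*

*(i) The rows of $M$ have zero mean and are uncorrelated. A multiple $N$ of the range estimate of order (1) satisfies $\|x\|_1\le N(x)\le(1+\eta)\|x\|_1$ for all $x$.*

*(ii) There is one matrix $X_a$ for each solution $a$, such that every local minimizer of $f$, and every Clarke stationary point with $f\le f(I)$, is equivalent to some $X_a$.*

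*(iii) From any rational matrix that is $\varepsilon$-close to $X_a$, one can compute $a$ in polynomial time.*

*Proof.* Claim (i) is Lemma 6 together with (9). Claim (ii), with $X_a:=X(\xi(W(a)))$, follows from Proposition 12(i) and Lemma 2(i).

For (iii), note that $X_a$ is near-identity and has readout $W(a)$. By Lemma 13, rounding the readout of an $\varepsilon$-close matrix to a vertex of the cube gives $W(a)$ with at most $\kappa m$ errors. Decoding the first block returns $a$. ∎

Since the covariance of $M$ is diagonal, symmetric prewhitening only rescales its rows. Claims (ii) and (iii) therefore carry over to the whitened sample, with the corresponding change of variables and the same starting matrix.

**Corollary 15.**

*(i) Suppose that an algorithm computes its $i$th iterate in time polynomial in $i$ and in the bit size $b$ of the sample. Suppose that there are constants $A,\alpha>0$ such that, for every $i$ and every sample satisfying Theorem 14(i), this iterate is $b^Ai^{-\alpha}$-close to a Clarke stationary point with $f\le f(I)$, with probability at least $1/2$. Then every problem in PLS is solvable in randomized polynomial time.*

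*(ii) If the instance has exactly one solution, then the contrast in Theorem 14 has exactly one local minimizer up to equivalence, and no other Clarke stationary point with $f\le f(I)$. Finding a matrix $\varepsilon$-close to it solves the instance.*

*Proof.* For (i), take $i=\lceil(b^A/\varepsilon)^{1/\alpha}\rceil$ and decode the iterate. For (ii), a minimizer exists because $P^n$ is compact. Now apply Theorem 14. ∎

Part (i) applies to OBMADS, since comparing two values of $f$ amounts to comparing two rational numbers. The promise problem in part (ii) is not known to be PLS-hard. It does include the promise version of Unique End of Potential Line, by sending every node off the line to the start. It thereby includes the linear complementarity problem for P-matrices (Fearnley et al., 2020).

For methods with bounded steps, no complexity assumption is needed.

**Theorem 16.** *Fix a rational $\eta\in(0,1/100]$. For every sufficiently large $k$, there is a sample of bit size polynomial in $k$ that satisfies Theorem 14(i) and whose contrast has exactly one local minimizer $X^*$ up to equivalence, with the following property.*

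*Let $X_0=I,X_1,\dots,X_\ell$ be matrices with $f(X_i)\le f(I)$. Suppose that each $X_{i+1}$ is $\varepsilon$-close to $X_i$, and that $X_\ell$ is $\varepsilon$-close to $X^*$. Then $\ell\ge2^k-2$.*

*Proof.* Read the strings as integers, and take
$$S(a)=\min(a+1,\,2^k-1),\qquad c(a)=2^k-1-a.$$
The only solution is $2^k-1$, so Corollary 15(ii) gives the uniqueness of $X^*$.

Put $v_0:=0$ and $v_{\ell+1}:=W(2^k-1)$. For $1\le i\le\ell$, let $v_i$ be the vertex that Proposition 12(ii) assigns to $X_i$. By Lemmas 8 and 13, consecutive vertices differ in at most $\kappa m/2+6\le\kappa m$ positions, for $k$ large.

Each of two consecutive vertices has two blocks as in Lemma 2(ii), so they have such a block in a common position. These two blocks are codewords within distance $\kappa m$, and are therefore equal. It follows that consecutive labels differ by at most one. The labels run from $0$ to $2^k-1$, so $\ell+1\ge2^k-1$. ∎

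**Remark 1.** A step that changes each entry by at most $\varepsilon/(2n)$ times the maximum norm of its column meets the closeness hypothesis. Theorem 16 thus covers every direct search whose steps are capped in this way, whatever its poll directions. It does not cover unrestricted steps, for which we have only the conditional bound.

**Remark 2.** On the samples of Theorem 14, the identity is already $\eta$-close to every $X_a$. The accuracy $\varepsilon$ is therefore optimal for these samples up to an absolute factor.

## 7 A Matching Upper Bound

A matrix that no single column exchange improves need not be a local minimizer, because of ties. The determinant has enough structure for these ties to be resolved efficiently.

**Theorem 17.** *Given a sample as in Section 2 and an invertible rational $X_0$, finding a rational local minimizer $X$ of $f$ with $f(X)\le f(X_0)$ reduces in polynomial time to LocalOpt.*

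*Proof.* Take $N=R$. The facets of $P$ have polynomial bit size, and sorting gives a separation algorithm for $P$. For any rational linear form, one can therefore compute in polynomial time an affine basis of its maximizing face that consists of vertices (Grötschel et al., 1988, Ch. 6).

To *round* an invertible $X\in P^n$, replace each column in turn by a vertex that maximizes $\langle u^{(j)},\cdot\rangle$. This does not lower $|\det X|$. We describe a polynomial-time procedure that, from a rounded matrix, either increases $|\det|$ or returns a local maximizer.

Let $E_j$ be the face of $P$ that maximizes $\langle u^{(j)},\cdot\rangle$. If some maximum exceeds 1, a column exchange increases $|\det|$. Otherwise $x^{(j)}\in E_j$ for all $j$. If some $x^{(j)}$ is not in the relative interior of $E_j$, replace it by the barycenter of the affine basis, and repeat. This preserves the determinant and raises the dimension of the smallest face containing that column. After at most $n^2$ repetitions, we have found an improvement or each $x^{(j)}$ is in the relative interior of $E_j$.

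In the latter case, draw an arc $j\to i$, for $i\ne j$, if $\langle u^{(i)},\cdot\rangle$ is not identically zero on $E_j$.

Suppose that this graph has a directed cycle. Take a shortest one, which has no chords. For each of its arcs $j\to i$, choose a basis vertex $v_j$ of $E_j$ with $\langle u^{(i)},v_j\rangle\ne0$. Add $t_j(v_j-x^{(j)})$ to column $j$, where $t_j=\pm1/n$. The column stays in $E_j$, and the determinant is multiplied by
$$1\pm\prod_{j\to i}t_j\langle u^{(i)},v_j\rangle.$$
A suitable choice of signs makes this factor exceed 1.

Suppose instead that the graph is acyclic. For every $X''\in\prod_jE_j$, the matrix $X^{-1}X''$ is then triangular with unit diagonal, in a suitable ordering. So the determinant is constant on $\prod_jE_j$. Given $X'\in P^n$ near $X$, write its $j$th column as a nearest point of $E_j$ plus a remainder $r_j$. Hoffman's bound gives $\langle u^{(j)},r_j\rangle\le-c_0\|r_j\|_1$ for some $c_0>0$. Hence, as $X'\to X$,
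$$\frac{\det X'}{\det X}=1+\sum_j\langle u^{(j)},r_j\rangle+o\Big(\sum_j\|r_j\|_1\Big)\le1.$$
Thus $X$ is a local maximizer.

Now normalize the columns of $X_0$ to norm one. As nodes, take the matrices in $P^n$ with $|\det|\ge|\det X_0|$ whose bit size is within a polynomial bound valid for all vertex matrices. The cost is $-|\det|$, scaled, shifted and rounded to nonnegative integers in a way that preserves strict order.

To compute the successor of a node, round it and run the procedure. If an improvement is found, the successor is its rounding. Otherwise the node is its own successor. Strings that encode no node receive a larger cost and lead to the rounding of $X_0$. At any solution the procedure returns a local maximizer, which by Lemma 1 is the required matrix. ∎

**Corollary 18.** *For the contrast (1)–(2) on rational samples as in Section 2, the following problems are PLS-complete:*

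*(i) finding a local minimizer;*

*(ii) finding a Clarke stationary point with $f\le f(I)$.*

*For each fixed rational $\eta\in(0,1/100]$, they remain so if the sample satisfies Theorem 14(i) and an $\varepsilon$-close matrix is accepted as an answer.*

*Proof.* Combine Theorems 14 and 17, noting that local minimizers are Clarke stationary. ∎

## 8 Conclusion

The point that a descent method such as OBMADS seeks in the limit is, in the worst case, exactly as hard to find as a solution of an arbitrary local search problem. This holds at a constant accuracy, for uncorrelated signals whose range estimate is close to that of independent sources. A polynomial rate therefore cannot be added to the convergence guarantee unless PLS is tractable. Even a contrast with a single local minimizer can force exponentially many bounded descent steps.

The hard samples are constructed, with entries of polynomial bit length, and the construction uses the averaging in (1). The results say nothing about typical random samples or about the plain sample range $h=1$. We also leave open the complexity of finding an arbitrary Clarke stationary point of the sample contrast, with no condition on its value.
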